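# Fixed point and ergodic theorems for Wasserstein-nonexpansive Markov operators and semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov kernel is called $p$-nonexpansive if the steps from any two points can be coupled so that the $p$th moment of their distance does not increase. For every $p>0$, we prove that such a kernel has an invariant probability measure if its state space is a separable bounded closed convex subset of a uniformly convex Banach space. On an arbitrary closed subset of a separable Hilbert space we prove an ergodic theorem. Either trajectories almost surely spend a vanishing fraction of time in every ball, or, from every starting point, the empirical measures converge almost surely against bounded weakly continuous functions. If the set is weakly closed, the limit is an ergodic invariant measure. This theorem fails in the limiting case $p=0$.

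For $1<p\le2$, on a closed convex subset of a separable Hilbert space carrying an invariant measure with finite second moment, an anchored iteration with standard weights converges in the $p$-Wasserstein distance. This fails for $p=1$. We apply the results to a noisy algorithm for a monotone split equilibrium and fixed point problem on a bounded set, which need not have a solution.

**MSC:** Primary 47H09; 47H20; 47H25; secondary 60J05; 47J25

**Keywords:** Nonexpansive Markov semigroup; Invariant measure; Nonlinear ergodic theorem; Split equilibrium problem; Weak and strong convergence

## 1 Introduction

Much of the theory of nonexpansive mappings rests on four results. The theorem of Browder [7] and Göhde [13] gives a fixed point on a bounded closed convex subset of a uniformly convex space. When a fixed point exists in a Hilbert space, the Cesàro means of an orbit converge weakly [2, 3], the iterates of an averaged mapping converge weakly [26], and suitably anchored iterates converge strongly [16, 30, 31]. None of these results needs norm compactness.

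In 2020, Arfat et al. [1] used means of nonexpansive semigroups in weakly and strongly convergent algorithms for split equilibrium problems, assuming that a common solution exists. They also pointed to stochastic dynamical systems as a natural field of application for semigroup results. Two difficulties arise there. Persistent noise destroys common fixed points, so one has to look for an invariant measure. Moreover, distances are often controlled only on average.

The appropriate hypothesis on the transition probabilities $P_x$ is therefore

$$W_p(P_x,P_y)\le\|x-y\|\quad\text{for all }x,y,\tag{1}$$

where $W_p$ is the Wasserstein distance. Condition (1) holds for independent, identically distributed nonexpansive mappings. By Itô's formula, it holds with $p=2$ for equations $dX=b(X)\,dt+\sigma(X)\,dW$ whose Lipschitz coefficients satisfy $2\langle b(x)-b(y),x-y\rangle+\|\sigma(x)-\sigma(y)\|_{HS}^2\le0$. For $p=1$ it is Ollivier's condition of nonnegative coarse Ricci curvature [25].

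The condition is strictly weaker than nonexpansiveness of individual random mappings. For instance, $P_x=(1-x)\delta_0+x\delta_1$ on $[0,1]$ satisfies (1) with $p=1$. Its set of absorbing points is $\{0,1\}$, so even convexity of the fixed point set is lost.

On compact spaces, laws of large numbers from every starting point go back to Breiman [6] and Jamison [18]. In 1993, Vrkoč [29] showed that bounded trajectories in a Hilbert space need not produce an invariant measure. Existence has been obtained from weak continuity of the dynamics [23], from frequent visits to small norm neighborhoods of a compact set [19, 21], and from strict contraction [25]. A bounded nonexpansive orbit need not satisfy any of these assumptions.

In 2021, Naldi and Savaré [24] proved Opial's property for the $2$-Wasserstein space over a Hilbert space, and weak convergence of bounded asymptotically regular nonexpansive iterations in it. Applied to $(I+P)/2$, their work gives the case of Theorem 3.1 below in which $p=2$ and the state space is a bounded convex subset of a Hilbert space. It concerns laws and not sample paths. In 2023, Hermer, Luke and Sturm [17] treated independent nonexpansive mappings of a Euclidean space. Given an invariant measure, they proved Cesàro convergence of the laws, and convergence of the laws for uniformly averaged mappings. The recent stochastic schemes in [9, 22] work in Hilbert spaces, in regimes where the iterates settle at a point of a deterministic solution set.

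In this paper we extend all four classical results to kernels satisfying (1), on separable state spaces.

1. For every $p>0$, an invariant measure exists on any bounded closed convex subset of a uniformly convex Banach space, and on any bounded Hadamard space (Theorem 3.1).
2. For every $p>0$ and every closed subset of a Hilbert space, the empirical measures either escape to infinity or converge almost surely with respect to the weak topology (Theorem 3.2). This is our main result. It extends to continuous time, and yields weak convergence of Cesàro means on weakly compact subsets of $L^q(0,1)$ for $1\le q\le2$.
3. On a weakly closed subset of a Hilbert space, the laws converge with respect to the weak topology if the kernel is averaged in mean square and has an invariant measure (Theorem 3.3).
4. For $1<p\le2$, on a closed convex subset of a Hilbert space, anchoring gives convergence in $W_p$ if some invariant measure has finite second moment (Theorem 4.1).

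The ranges $p>0$ and $q\le2$ in the second statement and $p>1$ in the fourth are sharp. The weak topology cannot be replaced by the norm topology in the second and third statements, even for one firmly nonexpansive mapping [4].

Our proofs use the compactification of a metric space by distance functions [14, 15], Edelstein's asymptotic centers [12], and Breiman's martingale argument [6]. The main new step is to show that a limiting stationary chain on the compactification keeps its asymptotic radius constant and can still be coupled nonexpansively with the original chain. Such chains take the place of fixed points.

Section 2 collects notation and known facts. Section 3 contains the existence and weak convergence theorems, and Sect. 4 the strong convergence theorem. Section 5 gives the application to split equilibrium problems and the counterexamples.

## 2 Preliminaries

Throughout, $H$ is a separable real Hilbert space, and $\rightharpoonup$ denotes weak convergence. For a Polish space $E$, let $\mathcal P(E)$ be the set of Borel probability measures, and put $\nu f=\int f\,d\nu$. We write "$\nu_n\to\nu$ on $E$" if $\nu_nf\to\nu f$ for all bounded continuous $f$ on $E$. For measures on $H$, we write $\nu_n\rightharpoonup\nu$ if this holds for all bounded sequentially weakly continuous $f$.

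A Markov kernel on $E$ is a Borel map $x\mapsto P_x\in\mathcal P(E)$. It acts by $Pf(x)=P_xf$ and $\nu P=\int P_x\,\nu(dx)$. An *invariant measure* is a probability measure $\pi$ with $\pi P=\pi$. It is *ergodic* if it is an extreme point of the set of invariant measures.

For a cost $\ell\ge0$, let $\mathcal T_\ell(\mu,\sigma)$ be the infimum of $\mathbb E\,\ell(X,Y)$ over all couplings $(X,Y)$ of $\mu$ and $\sigma$. On a metric space, put $W_p=(\mathcal T_{d^p})^{1/p}$ for $p>0$. A kernel $P$ is said to be:

- (i) *$p$-nonexpansive* if $W_p(P_x,P_y)\le d(x,y)$ for all $x,y\in E$;
- (ii) *averaged*, when $E\subseteq H$, if there is $\kappa>0$ such that any $P_x$ and $P_y$ have a coupling $(X,Y)$ with

$$\mathbb E\|X-Y\|^2+\kappa\,\mathbb E\|(X-Y)-(x-y)\|^2\le\|x-y\|^2.\tag{2}$$

No moments of $P_x$ are assumed. By Jensen's inequality, a $p$-nonexpansive kernel is $p'$-nonexpansive for $0<p'<p$.

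We next compactify $H$. Give $K=H\times[0,\infty)\subset H\oplus\mathbb R$ the norm topology and identify $x\in H$ with $(x,0)$. We call $c$ the *center* and $r$ the *level* of $w=(c,r)\in K$. Give $\widehat H=K\cup\{\infty\}$ the topology of pointwise convergence of the functions

$$z\mapsto\|w-z\|=(\|c-z\|^2+r^2)^{1/2},\qquad z\in H,$$

where $\|\infty-z\|=\infty$. This topology is metrizable, since the finite functions are $1$-Lipschitz and $H$ is separable.

Expanding the square shows that $w_n\to w\in K$ in $\widehat H$ exactly when $c_n\rightharpoonup c$ and $\|w_n\|\to\|w\|$. Likewise, $w_n\to\infty$ exactly when $\|w_n\|\to\infty$. Thus $\widehat H$ is compact, and the following facts hold.

- (H1) The two topologies on $K$ have the same Borel sets. If $C\subseteq H$ is weakly closed, then $(C\times[0,\infty))\cup\{\infty\}$ is closed in $\widehat H$.
- (H2) Every $f$ in the space $\mathcal C(\widehat H)$ of continuous real functions is uniformly norm continuous on $H$.
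- (H3) If $\nu_n\in\mathcal P(H)$, $\nu_n\to\lambda$ on $\widehat H$ and $\lambda(K)=1$, then $\nu_n\rightharpoonup\lambda^c$, where $\lambda^c$ is the law of the center under $\lambda$.
- (H4) The function $D(w,(z,s))=(\|w-z\|^2+s^2)^{1/2}$ is continuous from $\widehat H\times K$ to $[0,\infty]$. We have $D(w,v)=\|w-v\|$ if either point lies in $H$, while $D(w,w)=\sqrt2\,r$ for $w=(c,r)$.

**Lemma 2.1** ([28, Chaps. 4 and 5]) *Let $\ell$ be a continuous $[0,\infty]$-valued cost on a product of Polish spaces. Then optimal couplings exist and $\mathcal T_\ell$ is lower semicontinuous. If $\ell$ is finite, an optimal coupling can be chosen as a Borel function of its marginals. If $\ell$ is bounded, then $\mathcal T_\ell$ is continuous.*

Suppose that two kernels satisfy $W_p(P_x,R_v)\le\|x-v\|$ for all $x,v$. To *couple* their chains means to draw $(X_{n+1},V_{n+1})$ from the chosen optimal coupling of $P_{X_n}$ and $R_{V_n}$. Each coordinate is then a Markov chain with its own kernel, with respect to the joint filtration. Given the initial pair, $\|X_n-V_n\|^p$ is a nonnegative supermartingale, so it has a finite limit almost surely.

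**Lemma 2.2** (Ergodic theorem and decomposition; see [5, Chap. 4]) *Let $\lambda$ be an invariant measure of a kernel $R$ on a Polish space, and let $U_0$ be a Borel set of full measure. There are a Borel set $U_1\subseteq U_0$ of full measure and a Borel family $(m_w)_{w\in U_1}$ of ergodic invariant measures such that $\lambda=\int m_w\,\lambda(dw)$ and, for every $w\in U_1$:*

- (i) *the empirical measures of the chain started at $w$ converge almost surely to $m_w$;*
- (ii) *$R_w\{w'\in U_1:m_{w'}=m_w\}=1$.*

The formulation "for every $w\in U_1$" follows from the usual one because each set of full measure contains an absorbing set of full measure.

**Lemma 2.3** *Let $\lambda R=\lambda$, and let $h$ be a $[0,\infty]$-valued Borel function with $Rh\le h$ almost everywhere. Then $h(w')=h(w)$ almost surely under $\lambda(dw)R_w(dw')$.*

*Proof* By Jensen's inequality, $g=1/(1+h)$ satisfies $Rg\ge g$. Hence

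$$\iint(g(w')-g(w))^2R_w(dw')\lambda(dw)=2\lambda(g^2)-2\lambda(gRg)\le0.\qquad\square$$

**Lemma 2.4** ([31]) *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_k\delta_k$, where $t_k\in[0,1]$ and $\sum t_k=\infty$. If $\limsup\delta_k\le\varepsilon$ for some $\varepsilon\ge0$, then $\limsup a_k\le\varepsilon$.*

## 3 Existence and weak convergence results

The object of this section is the stochastic form of the Picard iteration and its means.

**Algorithm 3.1** Let $P$ be a Markov kernel on $E$ and let $\mu\in\mathcal P(E)$. Draw $X_0$ from $\mu$. Given $X_0,\dots,X_n$, draw $X_{n+1}$ from $P_{X_n}$. Put

$$L_n=\frac1n\sum_{k=0}^{n-1}\delta_{X_k}.$$

The kernel need not extend continuously to a compactification. The next lemma shows that its coupling inequalities nevertheless pass to the limit.

**Lemma 3.1** *Let $P$ be a kernel on a Polish space $E$ that is continuously injected into a compact metrizable space $\widehat E$. Let $M$ be Polish, and let $\ell:\widehat E\times M\to[0,\infty]$ be continuous and finite on $E\times M$. Call $(v,\sigma)\in M\times\mathcal P(M)$ admissible if $\mathcal T_\ell(P_x,\sigma)\le\ell(x,v)$ for all $x\in E$.*

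*Suppose that $\nu_j\in\mathcal P(E)$ and that both $\nu_j\to\lambda$ and $\nu_jP\to\lambda$ on $\widehat E$. Then there is a kernel $R$ on $\widehat E$ with $\lambda R=\lambda$ such that, for $\lambda$-almost every $w$,*

$$\mathcal T_\ell(R_w,\sigma)\le\ell(w,v)\quad\text{for all admissible }(v,\sigma).\tag{3}$$

*Proof* Along a subsequence, $\nu_j(dx)P_x(dx')$ converges on $\widehat E\times\widehat E$. Both marginals of the limit are $\lambda$, so the limit has the form $\lambda(dw)R_w(dw')$ with $\lambda R=\lambda$.

Fix an admissible pair $(v,\sigma)$. Draw $x$ from $\nu_j$, and then draw $(x',v')$ from an optimal coupling of $P_x$ and $\sigma$. The variable $v'$ has law $\sigma$ and is independent of $x$. The laws of these triples are tight on $\widehat E\times\widehat E\times M$. Let $(w,w',v')$ have a limiting law. Independence passes to the limit, so, given $w$, the pair $(w',v')$ is a coupling of $R_w$ and $\sigma$.

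Let $g\ge0$ be continuous with compact support in the open set $\{\ell(\cdot,v)<\infty\}$. Lower semicontinuity and admissibility give

$$\mathbb E[g(w)\ell(w',v')]\le\lim_j\int g(x)\ell(x,v)\,\nu_j(dx)=\mathbb E[g(w)\ell(w,v)].$$

Hence $\mathcal T_\ell(R_w,\sigma)\le\ell(w,v)$ for almost every $w$.

Apply this to a countable dense set of admissible pairs. Since $\mathcal T_\ell(R_w,\cdot)$ is lower semicontinuous and $\ell(w,\cdot)$ is continuous, (3) follows. $\square$

The exceptional set in (3) does not depend on the pair. We may therefore choose the pair in terms of $w$.

**Theorem 3.1** *Let $C$ be a nonempty separable closed convex subset of a uniformly convex Banach space, or a separable Hadamard space. Let $P$ be a $p$-nonexpansive kernel on $C$ for some $p>0$. Then $P$ has an invariant measure if and only if*

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mu P^k(B)>0$$

*for some $\mu\in\mathcal P(C)$ and some ball $B$. In particular, it has one if $C$ is bounded.*

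*Proof* Necessity is clear. For sufficiency, let $\widehat C$ be the closure of $\{d(x,\cdot):x\in C\}$ in $[0,\infty]^C$. It is compact and metrizable. Every $\tau\in\widehat C$ is either identically infinite or equal to $\lim d(x_n,\cdot)$ for a bounded sequence $(x_n)$.

In the second case, $\tau$ has exactly one minimizer $c(\tau)\in C$, the asymptotic center of the sequence [10, 12]. Put $r(\tau)=\inf\tau$. The function $r$ is upper semicontinuous, and $c$ is Borel because its graph is Borel.

By hypothesis, a subsequence $(\nu_j)$ of the averages $\frac1n\sum_{k<n}\mu P^k$ converges on $\widehat C$ to a measure $\lambda$ with $\lambda\{r<\infty\}>0$. Also $\nu_jP\to\lambda$. Apply Lemma 3.1 with $M=C$ and $\ell(\tau,z)=\tau(z)^p$. Every pair $(z,P_z)$ is admissible. Taking $z=c(\tau)$, we obtain, for almost every finite $\tau$, a coupling $(\tau',z')$ of $R_\tau$ and $P_{c(\tau)}$ with

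$$\mathbb E\,r(\tau')^p\le\mathbb E\,\tau'(z')^p\le r(\tau)^p.$$

Lemma 2.3 gives $r(\tau')=r(\tau)$ almost surely. Both inequalities are therefore equalities, and $z'=c(\tau')$ by uniqueness of the minimizer.

Thus $c$ carries $R_\tau$ to $P_{c(\tau)}$. The restriction of $\lambda$ to $\{r<\infty\}$ is $R$-invariant, so its normalized image under $c$ is $P$-invariant. $\square$

In a Hilbert space, the radius is preserved even when the centers lie outside the state space. The following lemma will serve as our demiclosedness principle.

**Lemma 3.2** *Let $P$ be a $p$-nonexpansive kernel on a nonempty closed set $E\subseteq H$, where $0<p\le1$. Suppose that $\nu_j\in\mathcal P(E)$ and that $\nu_j\to\lambda$ and $\nu_jP\to\lambda$ on $\widehat H$. Then there is a kernel $R$ on $K$ that preserves $\lambda|_K$ and satisfies, for $\lambda$-almost every $w=(c,r)\in K$,*

$$R_w(H\times\{r\})=1,\qquad W_p(P_x,R_w)\le\|x-w\|\quad\text{for all }x\in E.\tag{4}$$

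*Whenever (4) holds with $c\in E$, we have $R_w=P_c\otimes\delta_r$. Consequently, if $E$ is weakly closed and $\lambda(K)=1$, then $\lambda^c$ is $P$-invariant.*

*Proof* Apply Lemma 3.1 with $\widehat E=\widehat H$, $M=K$ and $\ell=D^p$. Fix $w=(c,r)\in K$ satisfying (3). The pairs $(x,P_x)$ with $x\in E$ are admissible. Using them in (3) shows that $R_w(K)=1$ and proves the second part of (4).

By (H4), that second part says precisely that $(w,R_w)$ is admissible. We may thus use this pair in (3) as well. We obtain a coupling $(w',w'')$ of $R_w$ with itself whose levels satisfy

$$\mathbb E(r'^2+r''^2)^{p/2}\le\mathbb E\,D(w',w'')^p\le2^{p/2}r^p.$$

By concavity, $(r'^2+r''^2)^{p/2}\ge2^{p/2}(r'^p+r''^p)/2$. Hence $\mathbb E\,r'^p\le r^p$. Assign infinite level to the point $\infty$. Lemma 2.3 then shows that $R$ preserves levels almost surely, and so preserves $\lambda|_K$. A modification on a null set makes $R$ a kernel on $K$.

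If $c\in E$, take $x=c$ in (4). This gives a coupling $(x',(c',r))$ of $P_c$ and $R_w$ with $\mathbb E(\|x'-c'\|^2+r^2)^{p/2}\le r^p$. Hence $x'=c'$ almost surely. The last assertion follows from (H1). $\square$

We now prove the main result.

**Theorem 3.2** *Let $P$ be a $p$-nonexpansive kernel on a nonempty closed set $E\subseteq H$, for some $p>0$. Exactly one of the following holds for Algorithm 3.1.*

- (a) *For every initial law, almost surely, $L_n(B)\to0$ for every ball $B$.*
- (b) *For every initial law, there are a random $\Pi\in\mathcal P(H)$ and a random $\rho\in[0,\infty)$ such that $L_n\to\Pi\otimes\delta_\rho$ on $\widehat H$ almost surely. In particular, $L_n\rightharpoonup\Pi$ almost surely.*

*If $E$ is weakly closed, then (b) holds if and only if $P$ has an invariant measure, and in that case $\Pi$ is almost surely an ergodic invariant measure.*

*For general closed $E$, suppose that $E$ is bounded or that $P$ has an invariant measure with finite first moment. Then (b) holds and*

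$$\frac1n\sum_{k<n}X_k\rightharpoonup\int x\,\Pi(dx)\quad\text{almost surely}.\tag{5}$$

*Proof* We may assume that $p\le1$. Let $C$ be the weak closure of $E$. A *companion of level* $s\ge0$ consists of a nonempty Borel set $U\subseteq C\times\{s\}$, a kernel $R$ on $U$ and a measure $m\in\mathcal P(C)$ such that, for every $w\in U$:

- condition (4) holds;
- the empirical measures of the centers of the $R$-chain started at $w$ converge almost surely to $m$ on $H$, with the norm topology.

Let $\Sigma$ be the union of the sets $U$ of all companions. This set depends only on $P$. The proof has five steps.

*Step 1. Almost surely, for every cluster point $\lambda$ of $(L_n)$ on $\widehat H$, $\lambda$-almost every point of $K$ belongs to $\Sigma$.*

For $f\in\mathcal C(\widehat H)$, the variables $f(X_{k+1})-Pf(X_k)$ are bounded martingale differences. Hence $L_nPf-L_nf\to0$ almost surely. Since $\mathcal C(\widehat H)$ is separable, one null set serves for all $f$.

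Outside this null set, Lemma 3.2 applies to every cluster point $\lambda$. If $\lambda(K)>0$, apply Lemma 2.2 to the normalized restriction $\lambda|_K$, with a set $U_0\subseteq C\times[0,\infty)$ on which (4) holds. For $w\in U_1$, the points of $U_1$ with the same level and the same limit measure as $w$ form a companion. This proves the claim.

If $\Sigma=\emptyset$, then $L_n\to\delta_\infty$ almost surely, which is (a). From now on we assume that $\Sigma\ne\emptyset$ and prove (b).

*Step 2. Construction of nearly closest companion chains.*

For an open interval $I$ with rational endpoints, let $\Sigma_I$ be the set of points of $\Sigma$ with level in $I$. We consider only intervals for which this set is nonempty.

A companion through $w\in\Sigma_I$ lies entirely in $\Sigma_I$. Thus (4) gives

$$\int\operatorname{dist}(x',\Sigma_I)^p\,P_x(dx')\le\|x-w\|^p\quad\text{for }x\in E.$$

Taking the infimum over $w$ shows that $\operatorname{dist}(X_n,\Sigma_I)^p$ is a nonnegative supermartingale, given $X_0$. Hence

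$$\rho_I=\lim_n\operatorname{dist}(X_n,\Sigma_I)$$

exists and is finite almost surely.

Fix a dense sequence in $\Sigma_I$ and a companion through each of its terms. For $N\ge1$, let $V_N$ be the first term with

$$\|X_N-V_N\|\le\operatorname{dist}(X_N,\Sigma_I)+1/N.$$

From time $N$ on, couple $(X_n)$ with the corresponding companion chain $(V_n)_{n\ge N}$. There are countably many pairs $(I,N)$. Using conditional laws given $(X_n)$, we realize all these couplings on one probability space, with the same chain $(X_n)$.

For the coupling indexed by $(I,N)$, put $\rho_{I,N}=\lim_n\|X_n-V_n\|<\infty$. Since $V_n\in\Sigma_I$, we have $\rho_{I,N}\ge\rho_I$. The function $\psi(t)=t^p/(1+t^p)$ is a bounded, strictly increasing, concave function of $t^p$. Therefore

$$\mathbb E\,\psi(\rho_{I,N})\le\mathbb E\,\psi\bigl(\operatorname{dist}(X_N,\Sigma_I)+1/N\bigr)\longrightarrow\mathbb E\,\psi(\rho_I)\quad\text{as }N\to\infty.$$

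It follows that

$$\inf_N\rho_{I,N}=\rho_I\quad\text{almost surely}.\tag{6}$$

*Step 3. The sequence $(L_n)$ has only one cluster point.*

Fix an outcome for which Steps 1 and 2 hold and the empirical measures of all the companion chains converge as prescribed. Consider one of these chains. Write it as $V_n=(Z_n,s)$, and let $m$ be its limit measure.

The empirical measures of $(X_n,Z_n)_{n\ge N}$ are tight on $\widehat H\times H$. Moreover, $\|X_n-Z_n\|^2\to\rho_{I,N}^2-s^2$, and $(w,z)\mapsto\|w-z\|$ is continuous on $\widehat H\times H$. Hence every cluster point $\lambda'$ of $(L_n)$ is carried by $K$, and has a coupling $((c',r'),z)$ with $m$ such that

$$\|c'-z\|^2+r'^2=\rho_{I,N}^2-s^2\quad\text{almost surely}.\tag{7}$$

Now let $\lambda$ be any cluster point. By Step 1, $\lambda$-almost every $w=(c,r)$ belongs to $\Sigma$. Almost every $w$ is also the limit in $\widehat H$ of a subsequence $(X_{n_k})$. Fix such a point. By (H4),

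$$\|X_{n_k}-w\|=D(X_{n_k},w)\to\sqrt2\,r.$$

Thus $\rho_I^2\le2r^2$ whenever $r\in I$.

Given $\varepsilon>0$, choose $I\ni r$ so short that $s^2\ge r^2-\varepsilon/2$ for all $s\in I$. By (6), choose $N$ with $\rho_{I,N}^2\le2r^2+\varepsilon/2$. Then (7) provides one measure $m$ with which every cluster point $\lambda'$ can be coupled so that

$$\|c'-z\|^2+r'^2\le r^2+\varepsilon\quad\text{almost surely}.\tag{8}$$

Since $\varepsilon$ is arbitrary, the essential supremum of the level under $\lambda'$ is at most its essential infimum under $\lambda$. This holds for any two cluster points, equal or not. They are therefore all carried by a single level $\rho$, and (8), with $r=\rho$, becomes

$$\|c'-z\|\le\sqrt\varepsilon\quad\text{almost surely}.\tag{9}$$

Consequently $|\lambda^cf-\lambda'^cf|\le2\sqrt\varepsilon$ for every bounded $1$-Lipschitz function $f$ on $H$. Letting $\varepsilon\to0$ gives $\lambda=\lambda'$. This proves (b).

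*Step 4. Invariance and ergodicity of the limit.*

If $P$ has an invariant measure, the stationary chain rules out (a). Conversely, suppose that (b) holds and that $E$ is weakly closed. Then $\Pi$ is invariant by Lemma 3.2. The same lemma shows that the centers of every companion chain form a $P$-chain.

Let $f$ be bounded, with $|f(x)-f(y)|\le\|x-y\|^p$. By (1), the same inequality holds for all $P^kf$, and hence for

$$f^*=\limsup_n\frac1n\sum_{k<n}P^kf.$$

For a companion $(U,R,m)$, we have $f^*=mf$ at the centers of $U$. By continuity, this also holds on the support of $m$. Now (9) gives $|f^*-mf|\le\varepsilon^{p/2}$ almost everywhere with respect to $\Pi$.

As $\varepsilon$ is arbitrary, $f^*$ is $\Pi$-almost everywhere constant. Multiples of the functions $f$ considered here include all bounded Lipschitz functions, and so are dense in $L^1(\Pi)$. By the ergodic theorem, $\Pi$ is ergodic.

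*Step 5. Convergence of the means.*

If $E$ is bounded, (a) is impossible and (5) follows at once from (b). Suppose instead that $\pi$ is invariant with finite first moment. Couple $(X_n)$ with a stationary chain $(Z_n)$ of law $\pi$. Then $\sup_n\|X_n-Z_n\|<\infty$ almost surely. Birkhoff's theorem for $(Z_n)$ gives

$$\lim_{t\to\infty}\limsup_n\frac1n\sum_{k<n}(\|X_k\|-t)^+=0\quad\text{almost surely}.$$

Thus the norm is uniformly integrable with respect to $(L_n)$. It follows that $\Pi$ has finite first moment, and truncation of linear functionals yields (5). $\square$

For $P_x=\delta_{Tx}$, formula (5) is Baillon's weak convergence theorem [2], in the form without convexity due to Djafari Rouhani [11]. We turn to continuous time.

**Corollary 3.1** *Let $(P^t)_{t\ge0}$ be a jointly measurable Markov semigroup on a nonempty closed set $E\subseteq H$. Suppose that all $P^t$ are $p$-nonexpansive for the same $p>0$. For jointly measurable Markov processes $(X_t)$ with these transitions, the dichotomy in Theorem 3.2 and its assertions for weakly closed $E$ hold with $L_n$ replaced by $\frac1t\int_0^t\delta_{X_s}\,ds$. If $E$ is bounded, then $\frac1t\int_0^tX_s\,ds$ converges weakly almost surely.*

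*Proof* The kernel $\bar P=\int_0^\infty e^{-t}P^t\,dt$ is $p$-nonexpansive, as one sees by mixing the couplings. Let $T_1<T_2<\cdots$ be an independent Poisson process of rate one. Then $(X_{T_k})$ is a $\bar P$-chain.

For $f\in\mathcal C(\widehat H)$, given the path $(X_t)$, the process

$$\sum_{T_k\le t}f(X_{T_k})-\int_0^tf(X_s)\,ds$$

has independent centered increments, with bounded variances over unit intervals. It is therefore $o(t)$ almost surely. Since $T_k/k\to1$, the continuous and sampled empirical measures have the same limit on $\widehat H$.

It remains to compare invariant measures. If $\pi\bar P=\pi$ and $f$ is bounded and measurable, then $g(t)=\pi P^tf$ satisfies $e^{-t}g(t)=\int_t^\infty e^{-s}g(s)\,ds$. Hence $g$ is constant. Thus $\bar P$ and the semigroup have the same invariant measures, and the same ergodic ones. $\square$

Because Theorem 3.2 allows every exponent and requires no convexity, it transfers to other spaces by nonlinear embeddings. For deterministic order-preserving mappings in $L^1$, compare [20].

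**Corollary 3.2** *Let $1\le q\le2$, and let $E$ be a nonempty closed, relatively weakly compact subset of $L^q(0,1)$. If $P$ is a $p$-nonexpansive kernel on $E$ for some $p>0$, then $\frac1n\sum_{k<n}X_k$ converges weakly almost surely, for every initial law.*

*Proof* We may assume that $q<2$. We use Schoenberg's embedding [27],

$$\Phi(x)(t,\xi)=|\xi|^{-(1+q)/2}\bigl(e^{i\xi x(t)}-1\bigr),$$

into $L^2((0,1)\times\mathbb R;\mathbb C)$, regarded as a real Hilbert space. Scaling in $\xi$ gives $\|\Phi x-\Phi y\|^2=k_q\|x-y\|_q^q$ with $0<k_q<\infty$. The transported kernel on the bounded closed set $\Phi(E)$ is $(2p/q)$-nonexpansive. By (5), the means of $\Phi(X_k)$ converge weakly almost surely.

Let $g\in L^\infty(0,1)$, and let $\theta\in C_c^\infty(\mathbb R)$ satisfy $\theta(0)=0$. By Fourier inversion, $\int g(t)\theta(x(t))\,dt$ is a continuous linear functional of $\Phi(x)$. Choose $\theta(a)=a$ on $[-N,N]$, with $|\theta(a)|\le|a|$ everywhere. Since $E$ is uniformly integrable, these functionals tend to $\int gx$ uniformly on $E$ as $N\to\infty$.

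Hence $\frac1n\sum_{k<n}\int gX_k$ converges for every $g\in L^\infty$. The means of $X_k$ lie in the weakly compact closed convex hull of $E$, so they converge weakly. $\square$

For averaged kernels, the laws converge without taking means.

**Theorem 3.3** *Let $P$ be an averaged kernel on a weakly closed set $E\subseteq H$, and suppose that $P$ has an invariant measure. Then, for every $\mu\in\mathcal P(E)$, there is an invariant measure $\pi_\mu$ such that $\mu P^n\rightharpoonup\pi_\mu$.*

*Proof* Fix an ergodic invariant measure $\pi$. The couplings in (2) can be chosen measurably, since completing the square turns their cost into the quadratic cost between translated measures.

Use them to couple a chain $(X_n)$ with a stationary chain $(Z_n)$ of law $\pi$, and put $\Delta_n=X_n-Z_n$. Conditioning on the initial pair and summing (2), we obtain

$$\sup_n\|\Delta_n\|<\infty,\qquad\Delta_{n+1}-\Delta_n\to0\quad\text{almost surely}.\tag{10}$$

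Let $\beta$ be the bounded Lipschitz distance on $\mathcal P(H)$, and write $\pi+a$ for the translate of $\pi$ by $a$.

*Step 1. The numbers $\eta_N=\int\beta(\delta_zP^N,\pi)\,\pi(dz)$ tend to zero.*

Take $X_0$ independent of $Z_0$, also with law $\pi$. Consider the empirical measures of the two chains over the times $n,\dots,n+N-1$. By stationarity and ergodicity, their expected $\beta$-distances from $\pi$ tend to zero as $N\to\infty$, uniformly in $n$. For fixed $N$, (10) shows that the first measure differs by $o(1)$ from the translate of the second by $\Delta_n$. Hence $\beta(\pi+\Delta_n,\pi)\to0$ in probability.

If $\pi+a_n\to\pi$ on $H$, tightness makes $(a_n)$ relatively compact. Every cluster point $a$ satisfies $\pi+a=\pi$, so $a=0$. Therefore $\Delta_n\to0$ in probability. Given $Z_0=z$, the variables $Z_N$ and $X_N$ have laws $\delta_zP^N$ and $\pi$, and the claim follows.

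*Step 2. Every cluster point $\lambda$ of $(\mu P^n)$ on $\widehat H$ is carried by $K$, and $\lambda^c$ is invariant.*

Now let $X_0$ have law $\mu$. By (10), the sequence $(X_n)$ is bounded in probability, so $\lambda(K)=1$.

Let $f$ be $1$-Lipschitz on $H$ with $|f|\le1$. For fixed $N$, (10) gives

$$\mathbb Ef(X_{n+N})=\mathbb Ef(Z_{n+N}+\Delta_n)+o(1).$$

Conditioning at time $n$ shows that the expectation on the right is within $\eta_N$ of $\mathbb E\int f(z+\Delta_n)\,\pi(dz)$. Comparing $N$ with $N+1$, we get

$$\limsup_n|\mu P^{n+1}f-\mu P^nf|\le\eta_N+\eta_{N+1}.$$

The left side is thus zero. By (H2) and uniform approximation, the same holds for $f\in\mathcal C(\widehat H)$. Lemma 3.2 now applies.

*Step 3. Uniqueness of $\lambda^c$.*

We use Opial's argument, as in [24], with the bounded continuous cost $\ell(w,z)=\psi(\|w-z\|)$ on $\widehat H\times H$, where $\psi(t)=t/(1+t)$ and $\psi(\infty)=1$. For invariant $\sigma$, Jensen's inequality shows that $\mathcal T_\ell(\mu P^n,\sigma)$ is nonincreasing. By Lemma 2.1, its limit $\varphi(\sigma)$ equals $\mathcal T_\ell(\lambda,\sigma)$ for every cluster point $\lambda$.

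Now $\mathcal T_\ell(\lambda,\sigma)\ge\int\psi(r)\,d\lambda$, with equality exactly when $\sigma=\lambda^c$. Hence $\lambda^c$ is the unique minimizer of $\varphi$ and does not depend on $\lambda$. The conclusion follows from (H3). $\square$

For independent, identically distributed mappings of a Euclidean space, Theorems 3.2 and 3.3 recover the convergence assertions of [17, Theorems 2.8 and 2.9].

## 4 Strong convergence results

We now combine each random step with Halpern's anchoring step.

**Algorithm 4.1** Let $P$ be a kernel on a nonempty closed convex set $C\subseteq H$. Fix $u,X_0\in C$ and $(\alpha_n)\subset(0,1)$. For $n\ge1$, given the past, draw $Y_n$ from $P_{X_{n-1}}$ and put

$$X_n=\alpha_nu+(1-\alpha_n)Y_n.$$

**Theorem 4.1** *Let $P$ be $p$-nonexpansive with $1<p\le2$, and suppose that it has an invariant measure with finite second moment. Assume that:*

- (C1) $\alpha_n\to0$;
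- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $\alpha_{n+1}/\alpha_n\to1$.

*Then exactly one invariant measure $\pi^*$ minimizes $\int\|x-u\|^2\,\pi(dx)$, and the laws $\mu_n$ of the iterates of Algorithm 4.1 satisfy $W_p(\mu_n,\pi^*)\to0$.*

By Theorem 3.1, the assumption on invariant measures holds automatically if $C$ is bounded. Kernels with $p>2$ are covered by the case $p=2$.

*Proof* Translate so that $u=0$. Let $m^*$ be the infimum of the second moments of invariant measures. The proof has four steps.

*Step 1. The infimum is attained by an ergodic measure.*

Suppose that $\nu_j\in\mathcal P(C)$ and that $\nu_jPf-\nu_jf\to0$ for all $f\in\mathcal C(\widehat H)$. We claim that

$$\liminf_j\int\|x\|^2\,d\nu_j\ge m^*.\tag{11}$$

We may assume that the lower limit is a finite limit and that $\nu_j\to\lambda$ on $\widehat H$. By lower semicontinuity, this limit is at least $\int\|w\|^2d\lambda$. In particular, $\lambda(K)=1$. By Lemma 3.2, $\lambda^c$ is invariant, and its second moment is at most $\int\|w\|^2d\lambda$. This proves (11).

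Applied to a minimizing sequence of invariant measures, the same argument produces a minimizer. Almost all ergodic components of a minimizer are minimizers. Fix any ergodic minimizer $\pi^*$.

*Step 2. A recursive estimate.*

Let $Z_0$ have law $\pi^*$, and draw $(Y_n,Z_n)$ from an optimal coupling of $P_{X_{n-1}}$ and $P_{Z_{n-1}}$. Then $(Z_n)$ is stationary and ergodic. Put $d_n=\|X_n-Z_n\|$ and $a_n=\mathbb E\,d_n^p$. Minkowski's inequality gives

$$a_n^{1/p}\le(1-\alpha_n)a_{n-1}^{1/p}+\alpha_n(\mathbb E\|Z_0\|^p)^{1/p}.$$

Hence $(a_n)$ is bounded, and $(X_n)$ and $(Y_n)$ are bounded in $L^p$.

We have $Y_n-Z_n=X_n-Z_n+\frac{\alpha_n}{1-\alpha_n}X_n$. By convexity of $\|\cdot\|^p$,

$$\|Y_n-Z_n\|^p\ge d_n^p+\frac{p\alpha_n}{1-\alpha_n}\,d_n^{p-2}\langle X_n-Z_n,X_n\rangle,$$

where terms containing $d_n^{p-2}$ are read as zero when $d_n=0$. Use $2\langle X_n-Z_n,X_n\rangle=d_n^2+\|X_n\|^2-\|Z_n\|^2$ and take expectations. With

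$$\gamma_n=\frac{p\alpha_n}{2(1-\alpha_n)},\qquad b_n=\mathbb E\bigl[d_n^{p-2}(\|X_n\|^2-\|Z_n\|^2)\bigr],$$

we obtain

$$(1+\gamma_n)a_n\le a_{n-1}-\gamma_nb_n.\tag{12}$$

By Hölder's inequality, $|b_n|\le\mathbb E[d_n^{p-1}(\|X_n\|+\|Z_n\|)]$ is bounded.

*Step 3. Let $I_j$ be intervals of integers whose lengths and left endpoints tend to infinity, and let $\operatorname{Av}_j$ denote the average over $n\in I_j$. Then $\liminf_j\operatorname{Av}_jb_n\ge0$.*

Put $h_n=1/(1+d_n)$, and let $\mathcal F_n$ be the history up to time $n$. Jensen's inequality gives

$$\mathbb E[h_{n+1}\mid\mathcal F_n]\ge h_n-\alpha_{n+1}\mathbb E[\|Y_{n+1}\|\mid\mathcal F_n].$$

Consequently,

$$\mathbb E(h_{n+1}-h_n)^2\le\mathbb Eh_{n+1}^2-\mathbb Eh_n^2+O(\alpha_{n+1}).$$

Let $g\ge0$ be continuous with compact support in $(0,\infty)$. Then $g(d_n)$ is a uniformly continuous function of $h_n$, so telescoping yields

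$$\operatorname{Av}_j\mathbb E|g(d_{n+1})-g(d_n)|\to0.\tag{13}$$

Define finite measures by $\nu_jf=\operatorname{Av}_j\mathbb E[g(d_n)f(X_n)]$, and let $t_j$ be their masses. For $f\in\mathcal C(\widehat H)$, (13), (H2) and (C1) give

$$\nu_jPf=\operatorname{Av}_j\mathbb E[g(d_n)f(Y_{n+1})]=\operatorname{Av}_j\mathbb E[g(d_{n+1})f(X_{n+1})]+o(1)=\nu_jf+o(1).$$

It follows that

$$\liminf_j\bigl(\operatorname{Av}_j\mathbb E[g(d_n)\|X_n\|^2]-t_jm^*\bigr)\ge0.\tag{14}$$

Indeed, this is trivial along a subsequence with $t_j\to0$. Along a subsequence on which $t_j$ has a positive limit, it is (11) for $\nu_j/t_j$.

The variables $\|Z_n\|^2$ are uniformly integrable. Thus (13) and a shift of the index give, for each fixed $N$,

$$\operatorname{Av}_j\mathbb E[g(d_n)\|Z_n\|^2]=\operatorname{Av}_j\mathbb E\Bigl[g(d_n)\frac1N\sum_{i<N}\|Z_{n+i}\|^2\Bigr]+o(1).$$

As $N\to\infty$, the inner mean tends to $m^*$ in $L^1$, uniformly in $n$. The left side is therefore $t_jm^*+o(1)$. Together with (14), this gives

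$$\liminf_j\operatorname{Av}_j\mathbb E\bigl[g(d_n)(\|X_n\|^2-\|Z_n\|^2)\bigr]\ge0.\tag{15}$$

Choose $g$ with $0\le g(t)\le t^{p-2}$ and $g(t)=t^{p-2}$ on $[1/M,M]$. Since $\|X_n\|^2-\|Z_n\|^2\ge-2d_n\|Z_n\|$, the expectation in (15) exceeds $b_n$ by at most

$$2M^{1-p}\,\mathbb E\|Z_0\|+2a_n^{1-1/p}\bigl(\mathbb E[\|Z_n\|^p\mathbf 1_{\{d_n>M\}}]\bigr)^{1/p}.$$

This tends to zero uniformly in $n$ as $M\to\infty$, because $p>1$ and $\mathbb P(d_n>M)\le a_nM^{-p}$. The claim follows.

*Step 4. $a_n\to0$.*

Fix $\varepsilon>0$. By Step 3, there is $N$ such that $\frac1N\sum_{n=k+1}^{k+N}b_n\ge-\varepsilon$ for all large $k$. From (12),

$$a_n\le(1-\gamma_n)a_{n-1}-\gamma_nb_n+O(\gamma_n^2).$$

Iterating this $N$ times and using (C1) and (C3), we get

$$a_{k+N}\le(1-N\gamma_k)a_k+N\gamma_k(\varepsilon+o(1)).$$

By (C2) and (C3), the sum of the $\gamma_k$ over each residue class modulo $N$ diverges. Lemma 2.4 gives $\limsup a_n\le\varepsilon$. Hence $W_p(\mu_n,\pi^*)^p\le a_n\to0$.

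Since $\pi^*$ was an arbitrary ergodic minimizer, there is only one. By ergodic decomposition, there is only one minimizer. $\square$

## 5 Examples

We first treat a stochastic version of the problem in [1]. We take both bifunctions to be monotone and use a resolvent in place of the extragradient step.

*Example 5.1* Let $H_1,H_2$ be separable Hilbert spaces. Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, with $C$ bounded, and let $A:H_1\to H_2$ be bounded and linear. Let $T(t)$ and $S(s)$ be strongly continuous nonexpansive semigroups on $C$ and $Q$.

Let $F$ and $G$ be monotone bifunctions on $C$ and $Q$. Assume that they vanish on the diagonal, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. Their resolvents $J^F$ and $J^G$ are firmly nonexpansive, with fixed point sets $\mathrm{EP}(F)$ and $\mathrm{EP}(G)$ [8]. The solution set is

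$$\Gamma=\{x\in\mathrm{EP}(F)\cap\operatorname{Fix}T:\ Ax\in\mathrm{EP}(G)\cap\operatorname{Fix}S\},$$

and it may be empty.

Let $(t_n,s_n,B_n,e_n)$ be independent and identically distributed, with independent components. The times $t_n,s_n$ are uniform on $[0,1]$, and $e_n$ is an arbitrary random error in $H_1$. The random linear operator $B_n$ estimates the adjoint, in the sense that

$$\mathbb EB_ny=A^*y,\qquad\mathbb E\|B_ny\|^2\le\Lambda\|y\|^2\quad\text{for all }y\in H_2.$$

For $\alpha\in(0,1)$ and $0<\xi<1/\Lambda$, define

$$\begin{aligned}
z_n&=J^Fx_n,\\
v_n&=(1-\alpha)z_n+\alpha T(t_n)z_n,\\
x_{n+1}&=\operatorname{proj}_C\bigl(v_n+\xi B_n(S(s_n)J^GAv_n-Av_n)+e_n\bigr).
\end{aligned}$$

The individual mappings $x_n\mapsto x_{n+1}$ need not be nonexpansive. We show that their kernel is averaged.

Run one step from two points with the same random data. Let $\Delta^0,\dots,\Delta^4$ be the differences of the inputs, of the points $z_n$, of the points $v_n$, of the arguments of the projection, and of the outputs. Let $y$ be the difference of the two vectors $Av_n-S(s_n)J^GAv_n$. Then $\Delta^3=\Delta^2-\xi B_ny$, and $2\langle y,A\Delta^2\rangle\ge\|y\|^2$ because $S(s_n)J^G$ is nonexpansive. Hence

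$$\mathbb E\|\Delta^3\|^2\le\mathbb E\|\Delta^2\|^2-\xi(1-\xi\Lambda)\mathbb E\|y\|^2.\tag{16}$$

The other three stages are averaged mappings. Therefore

$$\mathbb E\|\Delta^i\|^2+\kappa_i\,\mathbb E\|\Delta^i-\Delta^{i-1}\|^2\le\mathbb E\|\Delta^{i-1}\|^2,\qquad i=1,\dots,4,\tag{17}$$

with $\kappa_1=\kappa_4=1$, $\kappa_2=(1-\alpha)/\alpha$ and $\kappa_3=(1-\xi\Lambda)/(\xi\Lambda)$. Summing gives (2) with $\kappa=\frac14\min_i\kappa_i$.

Our theorems now apply, whether or not $\Gamma$ is empty. An invariant measure exists, the laws of $x_n$ converge in the sense of $\rightharpoonup$, and the Cesàro means of $x_n$ converge weakly almost surely. Under (C1)–(C3), the anchored version converges in $W_2$.

Suppose in addition that $e_n=0$ and $\Gamma\ne\emptyset$. Every point of $\Gamma$ is then absorbing. Compare such a point with a stationary chain. Equality must hold throughout (16) and (17), so almost every state $x$ of that chain satisfies

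$$J^Fx=x,\qquad T(t)x=x,\qquad S(s)J^GAx=Ax$$

for almost all $t,s\in[0,1]$. By continuity this holds for all such $t,s$. Taking $s=0$ and using the semigroup law gives $x\in\Gamma$. The invariant measures are thus exactly the probability measures on $\Gamma$. In this case the Cesàro means converge weakly to a solution almost surely, and the anchored iterates converge in mean square to the solution nearest to $u$.

The remaining examples show that the ranges of exponents are sharp.

*Example 5.2 (Theorem 3.2 fails for $p=0$)* The limit of (1) as $p\to0$ asks for couplings with $\mathbb E\log\|X-Y\|\le\log\|x-y\|$. On $[0,1]$, apply

$$f_a(x)=\frac{ax}{ax+1-x},$$

with $a=2$ or $a=1/2$, each with probability $1/2$. Put $\omega(x)=1+x(1-x)/2\ge1$. Then

$$|f_2(x)-f_2(y)|\,|f_{1/2}(x)-f_{1/2}(y)|=\frac{|x-y|^2}{\omega(x)\omega(y)},$$

so the logarithmic condition holds.

Starting from $1/2$, we have $X_n/(1-X_n)=2^{S_n}$, where $(S_n)$ is a simple random walk. Since $\mathbb E|X_n-\mathbf 1_{\{S_n>0\}}|\to0$, the means $\frac1n\sum_{k<n}X_k$ converge in law to the arcsine distribution. Their lower and upper limits are almost surely constant, by the Hewitt–Savage law. These constants must be $0$ and $1$, so the means diverge almost surely.

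*Example 5.3 (Theorem 4.1 fails for $p=1$)* Let $C\subset\mathbb R^2$ be the triangle with vertices $0$, $b=(1,0)$ and $u=(0,1)$. Put $h(0)=0$ and

$$h(s)=\frac s4(1+\sin\log s),\qquad g(x)=\sqrt{x_1^2+h(x_2)^2},\qquad P_x=(1-g(x))\delta_0+g(x)\delta_b.$$

The functions $h$ and $g$ are $1$-Lipschitz, and $0\le g\le1$ on $C$. Hence $P$ is $1$-nonexpansive, and $\delta_0$ is invariant.

Run Algorithm 4.1 with $\alpha_n=1/(n+1)$, and put $q_n=\mathbb P(Y_n=b)$. Then

$$q_{n+1}=(1-q_n)h(\alpha_n)+q_n\sqrt{(1-\alpha_n)^2+h(\alpha_n)^2},$$

and so

$$q_{n+1}-q_n=\frac1{n+1}\Bigl[\frac{1-\sin\log(n+1)}4(1-q_n)-q_n\Bigr]+O(n^{-2}).$$

Suppose that $q_n\to q$. Sum over $s+2\pi k\le\log(n+1)\le s'+2\pi k$ and let $k\to\infty$. This gives

$$\int_s^{s'}\Bigl[\frac{1-\sin t}4(1-q)-q\Bigr]dt=0\quad\text{for all }s<s',$$

which forces both $q=1$ and $q=0$. The first coordinate of $X_n$ has mean $(1-\alpha_n)q_n$, so the laws of $X_n$ do not converge.

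*Example 5.4 (Corollary 3.2 fails for $2<q<\infty$)* The space $L^q(0,1)$ contains $L^q(0,1)\oplus_q\ell^q$ isometrically. Since $1<2^{q-2}<2^{q-1}$, there is $t\in(0,1)$ with

$$\tfrac12\bigl((1+t)^q+(1-t)^q\bigr)=2^{q-2}.$$

Let $(\epsilon_n)$ be the Rademacher functions and $(e_n)$ the unit vectors of $\ell^q$. Put $y_n=(t\mathbf 1,2^{1-2/q}e_n)$ and $z_n=(\epsilon_n,0)$. Any two distinct points among these are at distance $2^{1-1/q}$, while $y_n\rightharpoonup(t\mathbf 1,0)$ and $z_n\rightharpoonup0$.

Let $x_n$ equal $y_n$ or $z_n$ on alternate blocks $k!\le n<(k+1)!$. The shift $x_n\mapsto x_{n+1}$ is an isometry of the bounded closed set $\{x_n:n\ge1\}$ into itself. The Cesàro means of its orbit have both $0$ and $(t\mathbf 1,0)$ as weak cluster points.

## 6 Conclusion

The basic existence, ergodic and approximation theorems for nonexpansive mappings in separable Hilbert spaces have counterparts for Markov dynamics that are nonexpansive only in a transport distance. Any positive exponent suffices for the existence and ergodic theorems, while the anchored iteration requires an exponent greater than one. Two cases are not settled here: weak convergence of the means on convex subsets of $L^q$ for $q>2$, and noisy pseudomonotone extragradient steps, which need not satisfy (1).
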